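# Zero-Bandwidth Analysis for Annealed Mean Shift: with Extension to the Chance of Finding the Global Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

*Annealed mean shift runs mean shift through a decreasing sequence of bandwidths and stops at a selected one. We ask what happens if it is never stopped. We treat the Gaussian kernel, N i.i.d. samples in a fixed dimension D, and a non-random geometric bandwidth grid of arbitrary ratio. Suppose that the density is log-concave (a weaker condition suffices), and that near its mode z both its gradient and the inward component of the gradient have order $|x-z|^{\beta-1}$. In the first part, we prove that the outputs at all bandwidths below $h=N^{-1/(D+2\beta)}$ are simultaneously within $O_P(h)$ of z. This is the minimax rate, attained with no bandwidth selection and no knowledge of β. A local version holds for multimodal densities. In the second part, we show that for a nondegenerate $C^2$ mode, the probability of finding the global maximum of the density estimate tends to one at vanishing bandwidths of larger order than $N^{-1/(D+4)}$, and to zero at bandwidths of smaller order. In the latter range, annealing estimates the mode better than exact maximization does.*

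## 1. Introduction

Mean shift climbs a kernel density estimate by repeated weighted averaging [10, 7]. Its result depends on the starting point and on the bandwidth. To remove the first dependence, Shen *et al.* [16] proposed *annealed mean shift*, which starts from an over-smoothed estimate and lowers the bandwidth in stages. Yuan and Li [19] studied this method through half-quadratic (HQ) optimization. They gave an explicit initial bandwidth, which for the Gaussian kernel is any value above the data diameter. They suggest stopping at, for example, the bandwidth that minimizes the asymptotic mean integrated squared error (AMISE). They expect the output to be, as a rule, the global maximizer of the estimate.

The available statistical theory says little about the late stages. Consistency results for mean shift [1, 2] rely on convergence of the derivatives of the density estimate, and this fails at small bandwidths. Adaptive mode estimators have been built by other means. Klemelä [12] selects a bandwidth by Lepski's method. Balabdaoui *et al.* [4] use the log-concave maximum likelihood estimator in one dimension. Arias-Castro *et al.* [3] show that $N^{-1/(D+2\beta)}$ is the minimax rate for a mode of order β, and attain it by recursive refinement of a histogram. Their guarantee needs two algorithm parameters to exceed a constant that depends on the unknown density.

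In this paper, we ask whether annealed mean shift needs a termination condition at all. As the bandwidth tends to zero, the estimate breaks into $N$ spikes of almost equal height, so one might expect the output to become useless. For the Gaussian kernel and a regular mode, defined in section 3.1, we prove otherwise. Once the run has come near such a mode, it stays within the minimax distance at all sufficiently small bandwidths, with high probability. This holds for every shrinking factor and without a logarithmic loss. For log-concave densities, among others, the run comes near the mode from any starting point in the convex hull of the data. The main tool is a bound on how far mean shift can travel when sampling noise dominates the estimate.

We then examine the expectation of global optimality. For the same densities with a nondegenerate $C^2$ mode, it is right above the usual AMISE order $N^{-1/(D+4)}$ and wrong below it. Below that order the global maximizer moves away from the true mode, and annealing does not follow it.

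Section 2 recalls the algorithm. Section 3 proves the error bounds. Section 4 treats global mode-seeking, section 5 verifies our conditions for standard densities, and section 6 concludes.

## 2. Background of Annealed Mean Shift

Let $x_1,\dots,x_N$, $N\ge2$, be independent samples from a bounded density $f$ on $\mathbb R^D$. We use equal weights, the Gaussian profile and the bandwidth matrix $\eta^2\mathbf I$. Put $\lambda=N\eta^D$, $\psi(y)=ye^{-|y|^2/2}$ and

$$S_\eta(x)=\sum_i e^{-|x-x_i|^2/2\eta^2},\qquad G_\eta(x)=\eta\nabla S_\eta(x)=\sum_i\psi\Big(\frac{x_i-x}{\eta}\Big).$$

The density estimate is $\hat f_\eta=S_\eta/((2\pi)^{D/2}\lambda)$. Its mean $f_\eta$ is the Gaussian smoothing of $f$. The normalized HQ dual variables at $x$ are $q_i=e^{-|x-x_i|^2/2\eta^2}/S_\eta(x)$, and a mean shift step is

$$T_\eta x=\sum_iq_ix_i=x+\eta\frac{G_\eta(x)}{S_\eta(x)}=x+\eta^2\frac{\nabla\hat f_\eta(x)}{\hat f_\eta(x)}.\tag{1}$$

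Jensen's inequality with weights $q_i$, applied to $S_\eta(T_\eta x)/S_\eta(x)$, gives the standard ascent bound

$$|T_\eta x-x|^2\le2\eta^2\big(\log S_\eta(T_\eta x)-\log S_\eta(x)\big).\tag{2}$$

We call the sum of the squared step lengths of a trajectory its *energy*. Every trajectory of Gaussian mean shift converges to a critical point of $\hat f_\eta$ [18].

Algorithm 1 is the procedure of [19], with the first bandwidth rounded up to a fixed grid and the termination condition removed. The factor $\theta\in(0,1)$ is arbitrary and fixed.

**Algorithm 1** Annealed mean shift without termination

1. Let η be an integer power of θ that exceeds the data diameter. Take any $x$ in the convex hull of the data.
2. (*Stage η.*) Iterate $T_\eta$ from $x$, and call the limit $\hat x_\eta$.
3. Set $x\leftarrow\hat x_\eta$ and $\eta\leftarrow\theta\eta$, and return to 2.

## 3. Zero-Bandwidth Analysis

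### 3.1. Basic Descriptions

We write $B(y,r)$ for a closed ball, and $B(r)=B(0,r)$.

**Definition** A point $z$ with $f(z)>0$ is a *regular mode of order* $\beta>0$ if there are $a,b,\rho>0$ such that $f$ is continuous on $B(z,2\rho)$, is $C^1$ there except possibly at $z$, and satisfies there, for $x\ne z$,

$$\langle\nabla f(x),z-x\rangle\ge a|x-z|^\beta,\qquad|\nabla f(x)|\le b|x-z|^{\beta-1}.\tag{3}$$

For such a mode, put $h=N^{-1/(D+2\beta)}$.

A $C^2$ maximum with negative definite Hessian has order 2. Cusps have smaller orders and flat tops have larger ones.

**Theorem 3.1** *Let $z$ be a regular mode. There are $K\ge1$, $\bar\eta>0$ and constants $C_p$, $p>0$, with the following property. For $1\le M\le\bar\eta/h$, outside an event of probability at most $C_pM^{-p}$, if*

$$|\hat x_{\eta'}-z|\le K\eta'\quad\text{at some stage }\eta'\le\bar\eta,\tag{4}$$

*then*

$$|\hat x_\eta-z|\le\max(K\eta,Mh)\quad\text{at every later stage }\eta.$$

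*Apart from $p$, the constants depend only on $D,\theta,\beta,a,b,\rho,f(z)$ and $\sup f$.*

When (4) holds, we say that $z$ *captures* the run. We consider two global conditions, both verified for examples in section 5.

- **(U)** There is a regular mode $z$, and the largest distance from a critical point of $f_\eta$ to $z$ tends to zero as $\eta\to0$.
- **(M)** There is a finite set of regular modes, and the largest distance to this set from a critical point of $f_\eta$ with negative semidefinite Hessian tends to zero as $\eta\to0$.

**Theorem 3.2** *Under (U), there is a fixed stage $\eta'$ at which $z$ captures the run with probability tending to one, whatever the initialization in Algorithm 1. Consequently*

$$\sup_{\eta\le h}|\hat x_\eta-z|=O_P\big(N^{-1/(D+2\beta)}\big).$$

*Under (M), there is a fixed stage $\eta'$ such that, with probability tending to one, either one of the modes captures the run at $\eta'$, or $\hat x_{\eta'}$ is not a local maximizer of $\hat f_{\eta'}$.*

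From now on $z=0$. The letters $c,C$ denote positive constants that may change between occurrences. We take $\bar\eta\le\min(1,\rho/5)$ so small that $f\ge f(0)/2$ on $B(5\bar\eta)$. Integrating (3) along rays and using the boundedness of $f$, we get

$$f(0)-f(x)\ge c|x|^\beta\ \text{ on }B(2\rho),\qquad|f(x)-f(0)|\le C|x|^\beta\ \text{ on }\mathbb R^D.\tag{5}$$

### 3.2. Relation to Multiscale Estimation and Gradient Flows

Mode estimation by shrinking windows goes back to Robertson and Cryer [15]; see also Devroye [8]. The closest result to ours is [3, Theorem 3]. It concerns the global mode of a compactly supported density, and its local assumption is weaker than ours, since it involves only the values of $f$. That algorithm discards the samples outside a shrinking window, so its late moves are small by construction. Mean shift keeps all the samples and iterates to convergence, so we have to prove that its late moves are small.

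For this we borrow an idea from Nazarov *et al.* [14] and Chatterjee *et al.* [6], who studied gradient flows of other random potentials. A long gradient curve with a small total ascent must pass many points where the gradient is small, and this is unlikely. Here we need a version for discrete steps that works both with many samples per bandwidth and with almost none.

**Remark** The lower bound of [3] persists under the stronger condition (3). Let χ be smooth, equal to 1 on $B(1/2)$ and to 0 outside $B(1)$. For small $r=|z_1|$ and a large constant $A$, put $\Psi(x)=x-z_1\chi(x/(Ar))$. Both $\Psi(x)$ and $\Psi'(x)(x-z_1)$ are within $C|x-z_1|/A$ of $x-z_1$. Hence the density $f_1\propto f\circ\Psi$ has a regular mode of order β at $z_1$, with constants $a/2,2b,\rho/2$. By (5), $\int(f_1-f)^2/f\le Cr^{D+2\beta}$. For $r=ch$, the two laws of the sample have total variation distance at most $1/2$. Under one of them, any estimator errs by at least $r/2$ with probability at least $1/4$.

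### 3.3. Tracking at Large Bandwidths

We first bound the noise and the bias.

**Lemma 3.1** *Let $g$ be $C^1$, with $(1+|y|)^{D+\beta+1}(|g(y)|+|\nabla g(y)|)$ bounded. Put $Z(x)=\sum_ig((x_i-x)/\eta)$. Then*

$$\Big|\mathbb EZ(x)-\lambda f(0)\int g\Big|\le C\lambda(|x|+\eta)^\beta.$$

*If $\lambda\ge1$, $\ell\ge1$, $t>0$ and $p>\max(D,2)$, then*

$$\mathbb P\Big(\sup_{B(\ell\eta)}|Z-\mathbb EZ|>t\sqrt\lambda\Big)\le C\ell^Dt^{-p}.$$

*The constants depend on $g$ only through the assumed bound.*

*Proof.* The first claim follows from (5) and $\mathbb EZ(x)=\lambda\int g(y)f(x+\eta y)\,dy$. Rosenthal's inequality gives $\mathbb E|Z(x)-\mathbb EZ(x)|^p\le C(\lambda^{p/2}+\lambda)$, and likewise for $\eta\nabla Z$. By the Sobolev embedding $W^{1,p}\subset L^\infty$, the supremum of $|Z-\mathbb EZ|$ over a ball of radius η has $p$-th moment at most $C\lambda^{p/2}$. Cover $B(\ell\eta)$ by $C\ell^D$ such balls and apply Markov's inequality. ∎

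**Lemma 3.2** *There is $K\ge1$ such that*

$$\langle\nabla f_\eta(x),x\rangle\le-c|x|^\beta\qquad(K\eta\le|x|\le\rho).\tag{6}$$

*Moreover, with $\gamma=\min(1,\beta)$,*

$$\sup_{B(R)}|f_\eta-f|\le CR^\beta(\eta/R)^\gamma\qquad(\eta\le R\le\rho).\tag{7}$$

*Proof.* Put $r=|x|$. By (3), there is a constant $\alpha\in(0,1/2]$ such that $\langle\nabla f(y),x\rangle\le-cr^\beta$ for $y\in B(x,\alpha r)$. Let $\varphi_\eta$ be the Gaussian density with covariance $\eta^2\mathbf I$. In

$$\nabla f_\eta(x)=\int(f(y)-f(0))\,\nabla_x\varphi_\eta(x-y)\,dy,$$

integrate by parts over $B(x,\alpha r)$. This gives the integral of $\nabla f(y)\varphi_\eta(x-y)$ over that ball, a boundary term and an exterior integral. By (5) and Gaussian decay, the last two are $o(r^{\beta-1})$, uniformly as $r/\eta\to\infty$. This proves (6).

Now let $x\in B(R)$. For $|y|\le R$, integrating (3) along a segment gives $|f(x+y)-f(x)|\le CR^{\beta-\gamma}|y|^\gamma$. For $|y|>R$, (5) gives the bound $C|y|^\beta$. Averaging against $\varphi_\eta$ proves (7). ∎

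**Proposition 3.1** *Let $\bar\eta$ be small enough and $h\le\eta\le\bar\eta$. For every $p$, with probability at least $1-C_p(h/\eta)^p$, every trajectory of $T_\eta$ that starts in $B(K\eta/\theta)$ has its limit in $B(K\eta)$.*

*Proof.* Apply Lemma 3.1 to $S_\eta$ and to the components of $G_\eta$. Take for $t$ a small constant multiple of $\eta^\beta\sqrt\lambda=(\eta/h)^{\beta+D/2}$. With the stated probability we have, on $B(K\eta/\theta)$,

$$f(0)/2\le\hat f_\eta\le2f(0),\qquad|\nabla\hat f_\eta|\le C\eta^{\beta-1}.$$

By (6), we also have $\langle\nabla\hat f_\eta(x),x\rangle\le-c\eta^\beta$ on the annulus $K\eta\le|x|\le K\eta/\theta$.

By (1), steps have length at most $C\eta^{1+\beta}$, so $T_\eta$ maps $B(K\eta)$ into $B(K\eta/\theta)$. On the annulus,

$$|T_\eta x|^2\le|x|^2-c\eta^{2+\beta}+C\eta^{2+2\beta}<|x|^2.$$

Thus the larger ball is invariant, and the annulus contains no fixed point. ∎

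### 3.4. Short Trajectories under Noise

Set

$$\kappa=\min\Big(\beta,\frac1{700D^2}\Big),\qquad w=N^{-1/D}\log^2N,\qquad\underline\eta=N^{-1/D}(\log N)^{-2D(D+1)}.$$

Let $\mathcal E$ be the event that every ball of radius $w$ centered in $B(4\bar\eta)$ contains at least one and at most $CNw^D$ samples. A covering argument and Chernoff's bounds give

$$\mathbb P(\mathcal E^c)\le CNe^{-c\log^2N}.\tag{8}$$

We write $d(x)$ for the distance from $x$ to the nearest sample.

The next proposition is the main step. In it, $R^\beta\sqrt\lambda$ compares the variation of $f$ on $B(R)$ with the noise in $\hat f_\eta$.

**Proposition 3.2** *Let $h\le R\le\bar\eta$, $\underline\eta<\eta\le R$ and $\ell=R/\eta$. Suppose that $R^\beta\sqrt\lambda\le\ell^{2\kappa}$. For every $p$, with probability at least $1-C_p\ell^{-p}$, every trajectory of $T_\eta$ that starts in $B(R)$ stays within $R\ell^{-1/2}$ of its starting point.*

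We prepare two deterministic lemmas.

**Definition** Let $T$ be a map, $J\ge1$ an integer, $0<\varepsilon\le1\le s$ and $0<\sigma\le1$. A *slow chain* is a tuple $u_0,\dots,u_J$ such that

$$js\le|u_j-u_0|\le js+\varepsilon,\qquad|Tu_j-u_j|\le\sigma\varepsilon\qquad(1\le j\le J).$$

**Lemma 3.3** *Suppose that a set contains no slow chain. Then the endpoints of any finite trajectory of $T$ in this set with energy $E$ are at distance at most $C_Js\,(1+E/(\sigma\varepsilon^2))$.*

*Proof.* Consider a stretch of trajectory that starts at $u_0$ and reaches distance $(J+1)s$ from it. Suppose that its energy is at most $\sigma\varepsilon^2/4$. Then all its steps have length at most $\varepsilon/2$. It crosses each shell $js\le|x-u_0|\le js+\varepsilon$, so the steps that start in this shell have total length at least $\varepsilon/2$. The shortest of them has length at most $(\sigma\varepsilon^2/4)/(\varepsilon/2)\le\sigma\varepsilon$. This produces a slow chain. Hence every such stretch has energy greater than $\sigma\varepsilon^2/4$.

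Cut the trajectory whenever it first reaches distance at least $(J+1)s$ from the previous cut. There are $m\le4E/(\sigma\varepsilon^2)$ complete stretches, and their last steps have total length at most $\sqrt{mE}$. The displacement is at most $(m+1)(J+1)s+\sqrt{mE}$. ∎

**Lemma 3.4** *For $v\in\mathbb R^D$ and $0<\delta\le1$, the set $\{y:|y-ve^{|y|^2/2}|\le\delta\}$ has volume at most $C_D\delta^{D-2/3}$.*

*Proof.* The set meets the sphere $|y|=r$ inside a ball of radius δ, hence in area at most $C\delta^{D-1}$. The intersection is empty unless $|\phi(r)|\le\delta$, where $\phi(r)=|v|e^{r^2/2}-r$. It remains to show that these radii have measure at most $C\delta^{1/3}$.

Let $r_0$ be the least such radius in $[2\delta^{1/3},\infty)$, if there is one. For $r\ge r_0$,

$$\phi''(r)\ge|v|e^{r_0^2/2}\ge r_0-\delta\ge\delta^{1/3}.$$

So $\{r\ge r_0:|\phi(r)|\le\delta\}$ has measure at most $C(\delta/\delta^{1/3})^{1/2}=C\delta^{1/3}$. ∎

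*Proof of Proposition 3.2.* Fix $p$, and fix an integer $J$ that is large in terms of $p$ and $D$. We may assume that ℓ is large. Measure lengths in units of η and drop the subscript η. The sampling density is now at most $C\lambda/N$ everywhere, and at least $c\lambda/N$ on $B(3\ell)$. We must bound the displacement by $\sqrt\ell$. Put

$$s=\ell^\kappa,\qquad\varepsilon=\ell^{-1/8}.$$

For a suitable σ, we prove that the following statements hold outside an event of probability $C\ell^{-p}$:

1. Steps from $B(2\ell)$ have length at most $s$.
2. Trajectories in $B(2\ell)$ have energy at most $C\sigma s^2$.
3. There is no slow chain in $B(2\ell)$.

These suffice. Start a trajectory in $B(\ell)$ and stop it when its displacement first exceeds $\sqrt\ell$. By statement 1 it lies in $B(2\ell)$. Lemma 3.3 then bounds its displacement by $Cs^3\varepsilon^{-2}<\sqrt\ell$, a contradiction.

For statement 3, round a slow chain to points $v_0,\dots,v_J$ of the lattice $\varepsilon\mathbb Z^D$. These are at mutual distance at least $3s/4$, and $v_j$ is within $C\varepsilon$ of the sphere of radius $js$ about $v_0$. The number of possible rounded chains is at most

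$$C(\ell/\varepsilon)^D(s/\varepsilon)^{(D-1)J}.\tag{9}$$

*Dense case: $\lambda\ge s^5$.* Take $\sigma=\lambda^{-1/2}$. The function ψ and its derivatives have integral zero, and $\lambda R^\beta\le\sqrt\lambda\,s^2$ by hypothesis. So Lemma 3.1 with $t=s^2$ gives, outside probability $C\ell^{-p}$,

$$|S-(2\pi)^{D/2}f(0)\lambda|+|G|+\|\nabla G\|\le C\sqrt\lambda\,s^2\quad\text{on }B(3\ell).$$

In particular $c\lambda\le S\le C\lambda$ there. Statements 1 and 2 follow from (1) and (2). A rounded slow chain satisfies

$$|G(v_j)|\le\delta\sqrt\lambda\quad(1\le j\le J),\qquad\delta=Cs^2\varepsilon.\tag{10}$$

Fix one of the chains counted in (9), and put $B_j=B(v_j,1/2)$ for $j\ge1$. Condition on which samples fall in each $B_j$, and on the positions of all the remaining samples. Outside probability $Ce^{-c\lambda}$, each $B_j$ contains between $c\lambda$ and $C\lambda$ samples. These are conditionally independent, with densities bounded by $C$. Write

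$$G(v_j)=U_j+V_j+b_j.$$

Here $U_j$ is the sum over $B_j$, $V_j$ is the centered sum over the other balls, and $b_j$ is fixed by the conditioning. The $U_j$ are independent, and $\mathbb E|V_j|^2\le C\lambda e^{-s^2/5}$.

On $B(1/2)$, the map ψ is injective and its Jacobian determinant is bounded below. Each summand of $U_j$ therefore has a density bounded by $C$. By [5], a sum of $m$ independent random vectors in $\mathbb R^D$ with densities at most $A$ has density at most $A(e/m)^{D/2}$. Thus $U_j$ has density at most $C\lambda^{-D/2}$. With Chebyshev's inequality for the $V_j$, the probability of (10) is at most

$$C\delta^{DJ}+C\delta^{-2}e^{-s^2/5}+Ce^{-c\lambda}.$$

The last two terms decay faster than any power of ℓ. The first, multiplied by (9), is at most

$$C(\ell/\varepsilon)^D(s^{3D}\varepsilon)^J\le C\ell^{2D-J/10}\le C\ell^{-p}.$$

*Sparse case: $\lambda<s^5$.* Take $\sigma=1$. Since $\lambda\ell^D=NR^D\ge N^{2\beta/(D+2\beta)}$ and $\eta>\underline\eta$, the number ℓ lies between two positive powers of $N$. So $s$ exceeds any fixed power of $\log N$, and by (8) we may discard $\mathcal E^c$.

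Let $x\in B(3\ell)$. On $\mathcal E$ we have $d(x)\le w/\eta\le s/8$, and $B(x,s/4)$ contains at most $C\lambda s^D\le Cs^{D+5}$ samples. The samples outside this ball satisfy

$$\sum(1+|x_i-x|^2)e^{-|x_i-x|^2/2}\le Ns^2e^{-s^2/32}\le e^{-d(x)^2/2}.$$

Therefore

$$e^{-s^2/128}\le S(x)\le Cs^{D+5}e^{-d(x)^2/2},\qquad\sum_iq_i|x_i-x|^2\le s^2.$$

These bounds and (2) give statements 1 and 2. The derivative of $T$ is the covariance matrix of the samples under the weights $q_i$, so its norm is at most $s^2$. A rounded slow chain thus has $|Tv_j-v_j|\le Cs^2\varepsilon$, and hence

$$|G(v_j)|\le\tfrac12\delta\,e^{-d(v_j)^2/2},\qquad\delta=Cs^{D+7}\varepsilon\le1.$$

Let $x_{i_j}$ be a sample nearest to $v_j$, and put $y_j=x_{i_j}-v_j$. The indices $i_1,\dots,i_J$ are distinct. Each of the other $J-1$ selected samples contributes at most $se^{-s^2/8}$ to $G(v_j)$, which is negligible against the last bound. It follows that

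$$|y_j-b_je^{|y_j|^2/2}|\le\delta,\qquad b_j=-\sum_{i\notin\{i_1,\dots,i_J\}}\psi(x_i-v_j).\tag{11}$$

We bound the probability of (11) without conditioning on $\mathcal E$. Fix the chain and the indices, and condition on all unselected samples. The $b_j$ are then fixed, and the $y_j$ are independent with densities at most $C\lambda/N$. Apply Lemma 3.4 and sum over the at most $N^J$ choices of indices. This gives probability at most $(C\lambda\delta^{D-2/3})^J$ for each chain. Multiplying by (9), we get

$$C(\ell/\varepsilon)^D\big(s^{D^2+8D+4}\varepsilon^{1/3}\big)^J\le C\ell^{2D-J/50}\le C\ell^{-p}.\qquad∎$$

### 3.5. Bandwidths below the Sample Spacing

Infinitely many stages remain, and some of them might stop at saddle points. We treat them together by a geometric argument.

**Proposition 3.3** *Let $N$ be large and $h\le R\le\bar\eta$, and suppose that $\mathcal E$ holds. If a stage $\eta\le\underline\eta$ starts in $B(R)$, then this stage and all later ones stay within $R/4$ of that starting point.*

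*Proof.* We have $e^{-d(x)^2/2\eta^2}\le S_\eta(x)\le Ne^{-d(x)^2/2\eta^2}$. By (2), a stage that runs from $x$ to $x'$ has energy at most $d(x)^2-d(x')^2+2\eta^2\log N$. Summing over the stages, the total energy is at most $2w^2$.

Put $\tau=\underline\eta\log N$. Call a step *short* if its length is at most τ. The other steps have total length at most $2w^2/\tau$. We show that the short steps are confined to a few small balls.

For $x\in B(2R)$, let $A(x)$ be the set of samples with $|x_i-x|^2\le d(x)^2+\tau^2$. A sample with $|x_i-x|^2=d(x)^2+t\tau^2$, $t>1$, has weight $q_i\le e^{-t(\log^2N)/2}$. It lies within $4w\sqrt t$ of the sample nearest to $x$. Moving all such weights to that nearest sample gives

$$\operatorname{dist}(T_\eta x,\operatorname{conv}A(x))\le4Nwe^{-(\log^2N)/2}\le\tau.$$

So the starting point $x$ of a short step is within $2\tau$ of $\operatorname{conv}A(x)$.

Suppose that two such points $x,x'$ have the same set $A$. The affine function $y\mapsto|y-x|^2-|y-x'|^2$ has gradient $2(x'-x)$ and varies by at most $2\tau^2$ on $\operatorname{conv}A$. Evaluate it at points of $\operatorname{conv}A$ within $2\tau$ of $x$ and of $x'$. We obtain $|x-x'|^2-4\tau|x-x'|\le\tau^2$, so $|x-x'|\le5\tau$.

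Join successive iterates by segments. Follow the resulting curve while it stays in $B(2R)$, and cut it whenever it reaches distance $w$ from the previous cut. Consider a complete piece that starts at $u$. The sets $A(x)$ of its short steps lie in $B(u,3w)$, which contains $m\le C\log^{2D}N$ samples. Balls have VC dimension $D+1$, so by Sauer's lemma there are at most $(m+1)^{D+1}$ such sets. The short steps of the piece therefore lie in at most this many balls of radius $6\tau$. The distances from $u$ attained in these balls form a set of measure at most

$$12\tau(m+1)^{D+1}\le Cw/\log N\le w/2.$$

Hence the other steps contribute length at least $w/2$ to the piece. There are thus at most $4w/\tau$ complete pieces, and the displacement is at most

$$w+4w^2/\tau\le N^{-1/D}(\log N)^C\le h/4.$$

In particular, the curve never leaves $B(2R)$. ∎

### 3.6. Proofs of the Theorems

*Proof of Theorem 3.1.* We may assume that $M$ is large. Then $N$ is large too, since $M\le1/h\le N$. Put $R=Mh$, and write $\ell=R/\eta$ for each stage. Table 1 lists four successive phases, some of which may be empty.

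Table 1. Phases of a captured run

| Phase | Stages | What controls the iterate |
|---|---|---|
| I | $\eta\ge\sqrt M\,h$ | inward drift |
| II | later stages with $R^\beta\sqrt\lambda>\ell^{2\kappa}$ | level sets of $f$ |
| III | later stages with $\eta>\underline\eta$ | Proposition 3.2 |
| IV | $\eta\le\underline\eta$ | Proposition 3.3 |

Apply Proposition 3.1 to every grid value in $[\sqrt M\,h,\bar\eta]$. Outside probability $CM^{-p/2}$, a captured run satisfies $|\hat x_\eta|\le K\eta$ throughout phase I. The rest of the run then starts in $B(K\sqrt M\,h/\theta)$. This is also true if capture occurs after phase I. All remaining stages have $\ell>\sqrt M$.

In phase II we have $\lambda\ge1$. Use (7) and Lemma 3.1 with $t=\ell^\kappa$. Outside probability $C\ell^{-p}$,

$$|\hat f_\eta-f|\le CR^\beta\ell^{-\kappa},\qquad\eta|\nabla\hat f_\eta|\le CR^\beta\qquad\text{on }B(R).$$

Steps from $B(R)$ then have length at most $C\eta\le R/2$. Suppose that all iterates so far lie in $B(R/2)$. The next iterate $x$ lies in $B(R)$. Since $\hat f_\eta$ does not decrease within a stage,

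$$f(0)-f(x)\le C(\sqrt M\,h)^\beta+CR^\beta\sum\ell^{-\kappa}\le CR^\beta M^{-\kappa/2},$$

where the sum runs over the stages and is geometric. By (5), this forces $x\in B(R/2)$. So the run stays in $B(R/2)$ throughout phase II.

By Proposition 3.2, phase III moves the iterate by at most $R\sum\ell^{-1/2}\le CRM^{-1/4}\le R/4$. By Proposition 3.3, phase IV adds at most $R/4$. The run therefore stays in $B(R)$.

The exceptional probabilities, including (8), sum to at most $CM^{-p/2}$. Since $p$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.2.* Assume (U). Fix a grid value $\eta'\le\bar\eta$, smaller than the diameter of the support of $f$, such that all critical points of $f_{\eta'}$ lie in $B(\rho)$. By (6), they satisfy $|x|<K\eta'$. With probability tending to one, the run includes stage $\eta'$.

We first show that the run does not escape into the tails. Put $c_\theta=\frac12e^{-(2/\theta+1)^2/2}$, and choose $\alpha\in(0,1/2)$ with $\alpha(1+2/\theta)\le c_\theta/2$. Choose $r\ge\eta'$ with $\mathbb P(|x_1|>r)<\alpha$. With probability tending to one, at most $\alpha N$ samples lie outside $B(r)$. For $\eta\ge2r$ and $|x|\le2\eta/\theta$ we then have $S_\eta(x)\ge c_\theta N$. Using $te^{-t^2/2}\le1$, we get

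$$|T_\eta x|\le r+\alpha(\eta+|x|)/c_\theta\le\eta.$$

The initial point is within one initial bandwidth of every sample. If this bandwidth is at least $2r$, induction shows that the last stage with $\eta\ge2r$ ends with $S_\eta/N\ge c_\theta$. Otherwise, the first stage ends with $S_\eta/N\ge e^{-1/2}$. In either case only a bounded number of stages remain before $\eta'$. Jensen's inequality gives $S_{\theta\eta}/N\ge(S_\eta/N)^{1/\theta^2}$. Together with (2), this yields $\hat f_{\eta'}(\hat x_{\eta'})\ge c'$ for a constant $c'>0$.

By the uniform law of large numbers, $\hat f_{\eta'}$ and its first two derivatives converge uniformly on $\mathbb R^D$ to those of $f_{\eta'}$. The set

$$\{x:f_{\eta'}(x)\ge c'/2,\ |x|\ge K\eta'\}$$

is compact and contains no critical point of $f_{\eta'}$. With probability tending to one it contains none of $\hat f_{\eta'}$ either, and then (4) holds. Theorem 3.1 now gives the rate.

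Under (M), remove the corresponding open ball around each mode instead. At every point of the remaining compact set, $f_{\eta'}$ has a nonzero gradient or a positive Hessian eigenvalue. With probability tending to one, this set therefore contains no local maximizer of $\hat f_{\eta'}$. ∎

## 4. Extension: The Chance of Finding the Global Mode

### 4.1. The Critical Bandwidth

We now stop the algorithm at a non-random grid value $\eta=\eta(N)\to0$. Let $P_N$ be the probability that $\hat x_\eta$ is a global maximizer of $\hat f_\eta$.

**Theorem 4.1** *Assume (U).*

*(a) If $\eta/h\to0$, then $P_N\to0$. Moreover, for a global maximizer $x^*_\eta$ of $\hat f_\eta$, the ratio $|\hat x_\eta-z|/|x^*_\eta-z|$ tends to zero in probability.*

*(b) Suppose that $f$ is $C^2$ near $z$ with negative definite Hessian at $z$, so that $h=N^{-1/(D+4)}$. If $\eta/h\to\infty$, then $P_N\to1$.*

In one dimension, $N^{-1/5}$ is the known order at which spurious modes appear near the true one [13], and part (b) uses the customary concavity argument. The dependence of the global maximizer's error on the bandwidth is studied in [11]. We need the following form of the cost of under-smoothing, with no lower limit on η.

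**Proposition 4.1** *Let $0$ be a regular mode and let $\eta/h\to0$. For each fixed $M\ge1$, the probability that $\hat f_\eta$ has a global maximizer in $B(Mh)$ tends to zero.*

*Proof of Theorem 4.1.* Part (a) follows from Proposition 4.1 and Theorem 3.2.

For (b), choose a large constant $K'\ge K$. By (5) and (7),

$$f_\eta(0)-f_\eta(x)\ge c|x|^2\qquad(K'\eta\le|x|\le\rho).$$

We have $\eta^2\sqrt\lambda\to\infty$. Apply Lemma 3.1 with dyadic ℓ and $t=c\ell^2\eta^2\sqrt\lambda$. The exceptional probabilities have a sum that tends to zero. So, with probability tending to one, $\hat f_\eta(x)<\hat f_\eta(0)$ throughout this annulus.

Outside $B(\rho)$, the function $f_\eta$ has no critical point, and it vanishes at infinity. Hence it is at most $f_\eta(0)-c\rho^2$ there. For bounded $f$ and $\lambda/\log N\to\infty$, we have $\sup|\hat f_\eta-f_\eta|\to0$ in probability [9]. Thus, with probability tending to one, all global maximizers lie in $B(K'\eta)$.

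On this ball, $\nabla^2f_\eta\to\nabla^2f(0)$ uniformly. By Lemma 3.1, the noise in the Hessian is uniformly $O_P(\eta^{-2}\lambda^{-1/2})=o_P(1)$. So, with probability tending to one, $\hat f_\eta$ is strictly concave there and has only one critical point there. By Theorems 3.2 and 3.1 with $M=\eta/h$, the critical point $\hat x_\eta$ also lies in this ball with probability tending to one. ∎

### 4.2. Proof of Proposition 4.1

We compare the maximum over $B(Mh)$ with the maximum over a much larger ball $B(M'h)$. Fix $M'>M$ and $\varepsilon\in(0,1)$. Put

$$u=\sqrt{h\max(\eta,N^{-1/D})},\quad\ell=h/u,\quad\omega=u/\eta,\quad n=Nu^D,\quad\xi=h^\beta.$$

Then $\ell\to\infty$, $\omega\ge\ell$, $n\ge\ell^D$ and $n\xi^2=\ell^{-D}$. We measure lengths in units of $u$.

*Truncation.* Let χ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$\tilde S(x)=\sum_i\chi(|x-x_i|)\,e^{-\omega^2|x-x_i|^2/2}.$$

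The functions $e^{\omega^2/3}(1-\chi(|y|))e^{-\omega^2|y|^2/2}$ satisfy the hypothesis of Lemma 3.1 uniformly in $\omega\ge1$. Apply that lemma with bandwidth $u$ and $t=\ell$. With probability tending to one, $S_\eta-\tilde S$ is within

$$\Delta=\sqrt n\,e^{-\omega^2/4}$$

of a constant on $B(M'\ell)$. It therefore suffices to find a point of $B(M'\ell)$ where $\tilde S$ exceeds $\max_{B(M\ell)}\tilde S+2\Delta$.

This event depends only on the samples in $B(2M'\ell)$, a ball whose mass tends to zero. Up to a vanishing total variation error, we may replace these samples by a Poisson process. By (5), its intensity lies between the constants $\mu_\pm=n(f(0)\pm C\xi)$, where $C$ may depend on $M'$.

*The smaller ball.* Let $V_\mu$ be the maximum of $\tilde S$ over $B(1)$ for a homogeneous Poisson process of intensity μ. Cover $B(M\ell)$ by at most $C_D(M\ell)^D$ unit balls, and put $\alpha=\varepsilon/(C_D(M\ell)^D)$. Choose $t$ with

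$$\mathbb P(V_{\mu_+}>t)\le\alpha\le\mathbb P(V_{\mu_+}\ge t).$$

Adding points does not decrease $\tilde S$. Hence $\max_{B(M\ell)}\tilde S\le t$ with probability at least $1-\varepsilon$.

*Raising a maximum.* Multiply all points of the process of intensity $\mu_+$, and its maximizer in $B(1)$, by $1-\xi$. The new intensity is $\mu_*=\mu_+(1-\xi)^{-D}$. No term of $\tilde S$ at the moved maximizer decreases. Each point whose original distance from the maximizer lies in $[1/4,1/2]$ gains at least $\xi e^{-\omega^2/8}/32$.

Outside probability $Ce^{-cn}=o(\alpha)$, every location in $B(1)$ has at least $cn$ points at such distances. The total gain is then at least $c\sqrt n\,\ell^{-D/2}e^{-\omega^2/8}>2\Delta$. So, for large $N$,

$$\mathbb P(V_{\mu_*}>t+2\Delta)\ge\alpha/2.$$

*Changing the intensity.* The variable $V_\mu$ depends only on the points in $B(3)$. Let $L$ be the likelihood ratio there of intensity $\mu_*$ against intensity $\mu_-$. Put $\nu=\mu_*/\mu_-=1+O(\xi)$ and $r=\log(1/\alpha)=O(\log\ell)$. Then

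$$\mathbb E_{\mu_-}L^r=\exp\big(\mu_-\operatorname{vol}(B(3))\,[\nu^r-1-r(\nu-1)]\big)\le\exp(Cr^2n\xi^2)=1+o(1).$$

Hölder's inequality gives, for large $N$,

$$\mathbb P(V_{\mu_-}>t+2\Delta)\ge(\alpha/3)^{r/(r-1)}\ge\alpha/10.$$

*The larger ball.* The ball $B(M'\ell)$ contains at least $c_D(M'\ell)^D$ disjoint balls of radius 3. On it, our process contains a homogeneous one of intensity $\mu_-$. By independence, the probability that $\tilde S\le t+2\Delta$ throughout $B(M'\ell)$ is at most $\exp(-c\varepsilon(M'/M)^D)$, where $c$ depends only on $D$.

The upper limit of the probability in Proposition 4.1 is thus at most $\varepsilon+\exp(-c\varepsilon(M'/M)^D)$. Let $M'\to\infty$ and then $\varepsilon\to0$. ∎

## 5. Applications

### 5.1. Densities with One Mode

Let $0$ be a regular mode and fix a small $r>0$. By (5) and (7), $f_\eta$ has a local maximum in the interior of $B(r)$ for all small η, and its value there exceeds all values on the boundary.

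If $f$ is log-concave, then $f_\eta$ is positive and log-concave. Its critical points are its global maximizers and form a convex set, so they all lie in $B(r)$. Hence (U) holds. For example, Algorithm 1 without termination has error $O_P(N^{-1/(D+4)})$ on Gaussian data. With the same θ, it has error $O_P(N^{-1/(D+2)})$ when $f\propto e^{-|x|}$.

Condition (U) also holds for every bounded unimodal density on the line with a regular mode, however heavy its tails. Indeed, $e^{x^2/2\eta^2}f_\eta'(x)$ is a positive multiple of

$$\int e^{xy/\eta^2-y^2/2\eta^2}\,df(y).$$

The measure $df$ is nonnegative to the left of 0 and nonpositive to the right. The integral is therefore strictly decreasing in $x$, and $f_\eta$ has only one critical point.

### 5.2. Gaussian Mixtures

Let $f$ be a finite Gaussian mixture whose critical points are nondegenerate. For $\eta\le1$, every component of $f_\eta$ has a negative radial derivative outside one fixed ball, so all critical points lie in that ball. Also $f_\eta\to f$ in $C^2$. Any limit of critical points with negative semidefinite Hessian is thus one of the finitely many local maxima of $f$, and (M) holds.

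Consequently, unless stage $\eta'$ of Theorem 3.2 fails to end at a local maximizer, all outputs with $\eta\le N^{-1/(D+4)}$ lie within $O_P(N^{-1/(D+4)})$ of a single mode of $f$.

## 6. Conclusion

For the Gaussian kernel and densities satisfying (U), annealed mean shift needs no termination condition to estimate a regular mode at the rate $N^{-1/(D+2\beta)}$. When sampling noise takes over, the trajectories become short and the accuracy gained at earlier stages is kept. For a nondegenerate $C^2$ mode, the AMISE order separates the bandwidths at which annealing finds the global maximum from those at which it does not.

The results assume a fixed dimension and a non-random geometric grid. For multimodal densities, they do not identify the capturing mode or exclude an early stop at a saddle. Under stronger smoothness assumptions, tuned estimators attain faster rates [17, 12]. Other convex profiles remain open.
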